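\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Ho}{\mathrm{Ho}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\acc}{\mathsf{acc}}

\title{Tight Bounds on Using One Automaton to Update Observers\\ and Synthesize Opacity-Enforcing Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moulton et al.\ proposed composing a discrete-event plant with its observer once, and then updating the observer and enforcing opacity solely by deleting and relabelling states. We show that their algorithm returns a non-opaque closed loop on a three-state plant, and we determine how large the initial automaton must be for any method of this kind to work. For $n$-state plants and $1\le k\le n/2$, the smallest deterministic automaton that yields, by relabelling, the estimates after every deletion of at most $k$ states has $2^{\Theta(n\binom nk)}$ states in the worst case. The same bound holds for a deterministic automaton that contains the maximally permissive, fully observing supervisor for every secret of at most $k$ states. The size is $2^{(1+o(1))n^2}$ for $k=1$ and $2^{\Theta(\sqrt n\,2^n)}$ when $k$ is unrestricted. The tight lower bounds use $O(n)$ events, and six events already force doubly exponential size. Two further lower bounds hold for plants with polynomially many events and a two-state observer. The size remains doubly exponential if any opacity-enforcing supervisor is acceptable, and deciding whether a supervisor exists for one given secret is EXPTIME-hard.
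\end{abstract}

\section{Introduction}

A discrete-event system is opaque if an adversary who sees some of its events can never be sure that it is in a secret state. A supervisor can enforce opacity by disabling events. An adversary who knows the supervisor, however, can discard the behaviour that has been disabled, so every restriction of the plant changes the adversary's observer. Since an observer may be exponentially larger than its plant, one would like to build it only once.

Moulton et al.~\cite{Moulton} made this idea precise. They proved that the observer of a subautomaton is a \emph{subobserver} of the original observer: its estimates are subsets of the original estimates. They then gave algorithms that start from the composition $G\|H$ of the plant and its observer and only delete and relabel states. This composition has at most $n2^{n-1}$ states for an $n$-state plant, and its transitions do not depend on the secret. They concluded that it already contains all the state splitting that opacity control requires.

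The subobserver theorem is correct, but the algorithms are not. Two observations with the same estimate can have different estimates after a deletion, and relabelling cannot separate them. The natural repair is to split more states at the outset. In this paper we determine the cost of the best such repair. Preparing for one unknown deleted state, or one unknown secret state, costs $2^{(1+o(1))n^2}$ states in the worst case. Preparing for all deletions, or all secrets, costs $2^{\Theta(\sqrt n\,2^n)}$ states, and our bounds are tight up to a constant factor in the exponent for every budget in between. The reason is that the subobserver property is essentially the \emph{only} constraint on how estimates depend on deletions.

We first define the problem and review earlier work, and then give the counterexample. We prove the bounds for updating observers in Section~\ref{sec:frames} and for synthesizing supervisors in Section~\ref{sec:hosts}. The latter section also shows that neither giving up maximal permissiveness nor fixing the secret restores a bound polynomial in the size of $G\|H$.

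\section{Problem Definition and Related Works}

\subsection{Plants and observers}

A \emph{plant} is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, together with a set $\Sigma_c\subseteq\Sigma$ of \emph{controllable} events and a set $\Sigma_a\subseteq\Sigma$ of events \emph{visible} to the adversary. Events outside $\Sigma_a$ are \emph{hidden}. We write $\delta(x)$ for $\delta(q_0,x)$, and $L(G)$ for the set of strings on which this is defined. The projection $P:\Sigma^*\to\Sigma_a^*$ erases hidden events.

The \emph{estimate} of a language $K\subseteq L(G)$ after an observation $w\in\Sigma_a^*$ is
\[
\{\delta(x): x\in K,\ P(x)=w\}.
\]
The \emph{observer} $H$ is the DFA over $\Sigma_a$ whose states are the nonempty estimates of $L(G)$. In the composition $G\|H$, a string $x\in L(G)$ leads to the pair consisting of $\delta(x)$ and the estimate after $P(x)$. A plant is a \emph{state-partition automaton} if its distinct estimates are disjoint.

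A \emph{subautomaton} is obtained by deleting states and transitions. Its language is empty if the initial state is deleted. For $\Delta\subseteq Q$, let $G-\Delta$ be obtained by deleting the states in $\Delta$, and let $E_\Delta(w)$ be the estimate of $L(G-\Delta)$ after $w$. Deleting more states leaves fewer strings, which gives the subobserver property~\cite[Theorem~1]{Moulton}:
\begin{equation}\label{eq:sub}
\Delta\subseteq\Delta'\ \Longrightarrow\ E_{\Delta'}(w)\subseteq E_\Delta(w).
\end{equation}

\subsection{Enforcing opacity}

Throughout, the supervisor observes every event and the adversary knows the supervisor. This is the setting in which the algorithms of~\cite{Moulton} operate.

\begin{definition}[Solution]
A \emph{secret} is a set $S\subseteq Q$. A \emph{solution} for $S$ is a prefix-closed language $K\subseteq L(G)$ that is
\begin{enumerate}
\item \emph{controllable}: if $x\in K$, $\sigma\notin\Sigma_c$ and $x\sigma\in L(G)$, then $x\sigma\in K$; and
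\item \emph{opaque}: no nonempty estimate of $K$ is contained in $S$.
\end{enumerate}
\end{definition}

The nonempty solutions are the closed-loop languages of the supervisors that enforce current-state opacity. Unions of solutions are solutions, so there is a largest solution $K_S$. We call $S$ \emph{solvable} if $K_S\neq\emptyset$. In that case $K_S$ is the behaviour under the maximally permissive supervisor.

\subsection{Building one automaton in advance}

We now describe what the initial automaton of a delete-and-relabel method must provide. We place no limit on the time spent choosing deletions or labels.

\begin{definition}[Frame]
A \emph{$k$-frame} for $G$ is a DFA over $\Sigma_a$ with the following property. For every $\Delta\subseteq Q$ with $|\Delta|\le k$, its states can be labelled so that each $w$ with $E_\Delta(w)\ne\emptyset$ leads to a state labelled $E_\Delta(w)$.
\end{definition}

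\begin{definition}[Host]
A DFA $M$ over $\Sigma$ is a \emph{$k$-host} for $G$ if, for every secret $S$ with $|S|\le k$, some subautomaton $M'$ of $M$ satisfies $L(M')\cap L(G)=K_S$. It is a \emph{weak host} if, for every solvable secret $S$, some subautomaton $M'$ makes $L(M')\cap L(G)$ a nonempty solution for $S$.
\end{definition}

Theorems~2 and~3 of~\cite{Moulton} would imply that $H$ is a $k$-frame and $G\|H$ is a $k$-host for every $k$.

\begin{problem}[State splitting problem]
Determine $\Fr(n,k)$ and $\Ho(n,k)$, the least numbers such that every $n$-state plant has a $k$-frame with at most $\Fr(n,k)$ states and a $k$-host with at most $\Ho(n,k)$ states.
\end{problem}

Our lower bounds for hosts use the following consequence of determinism. Let $K=L(M')\cap L(G)$ for a subautomaton $M'$ of $M$.
\begin{quote}
$(\ast)$ If $x,x',xv\in K$ and $x'v\in L(G)\setminus K$, then $x$ and $x'$ lead to different states of $M$.
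\end{quote}

\subsection{Other approaches}

Dubreil, Darondeau and Marchand~\cite{Dubreil} compute $K_S$ in exponential time. Their supervisor has states in $Q\times2^Q$, and its transitions are recomputed using the secret. Tong et al.~\cite{Tong} use the composition of plant and observer against an adversary who does not know the supervisor, so that estimates never need updating. Cui et al.~\cite{Cui} treat an intermediate adversary, and Yin~\cite{Yin} surveys these settings. Our counterexample does not affect any of these results.

State-partition automata were used in supervisory control by Cho and Marcus~\cite{Cho}. The closest earlier bound that we know is due to Jir\'askov\'a and Masopust~\cite{JM}, who showed that converting an $n$-state DFA into a state-partition automaton costs $\Theta(n2^n)$ states in the worst case. Their result concerns a plant that does not change. Table~\ref{tab} compares the sizes.

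\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Reference & Automaton & Worst-case size\\
\midrule
\cite{JM} & State-partition automaton for a fixed plant & $\Theta(n2^n)$\\
\cite{Dubreil} & Supervisor for one given secret & $O(n2^n)$\\
\cite{Moulton} & Frame or host, any $k$ (refuted here) & $O(n2^n)$\\
This paper & Frame or host, $k=1$ & $2^{(1+o(1))n^2}$\\
This paper & Frame or host, $1\le k\le n/2$ & $2^{\Theta(n\binom nk)}$\\
This paper & Frame or host, $k\ge n/2$ & $2^{\Theta(\sqrt n\,2^n)}$\\
This paper & Weak host & $2^{2^{n\pm O(\log n)}}$\\
\bottomrule
\end{tabular}
\caption{Numbers of states for $n$-state plants. The alphabet may grow with $n$.}\label{tab}
\end{table}

Our upper bound for frames annotates each state with a monotone Boolean function. This is the idea behind provenance annotations~\cite{Green} and the determinization of lattice automata~\cite{KL}. The new point is that the bound is nearly attained when the only variables are the plant's own states.

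For running time, Balun, Masopust and Osi\v{c}ka~\cite{BMO} prove conditional exponential lower bounds for verifying opacity, a task that becomes easy once the observer is given. Maubert, Pinchinat and Bozzelli~\cite{MPB} prove EXPTIME-hardness for a game model of opacity. Our hardness result concerns supervisory control with the observer given.

\section{Relating Observers: Inclusion versus Relabelling}

We recall the two algorithms of~\cite{Moulton}. Given a list of states of $G\|H$, \texttt{REFINE} deletes them together with every state that reaches them by uncontrollable events. For each state $(q,A)$ that has been deleted or made inaccessible, it strikes $q$ from the label of every state labelled $A$. It then returns the accessible part. \texttt{SYNTHESIZE} starts from $G\|H$ and repeatedly applies \texttt{REFINE} to the \emph{marked} states, those whose label is contained in $S$, until none remain.

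Consider the plant $G_\circ$ with initial state $0$ and transitions
\[
0\xrightarrow{a}0,\qquad 0\xrightarrow{c}1,\qquad 1\xrightarrow{b}1,\qquad 1\xrightarrow{a}2,\qquad 2\xrightarrow{b}2 .
\]
Let $\Sigma_a=\{a,b\}$, $\Sigma_c=\{c\}$ and $S=\{1\}$. The composition has nine states, and only $(1,\{1\})$ is marked. \texttt{REFINE} deletes this state and $(1,\{0,1\})$. The other seven states remain accessible, through
\[
\epsilon,\quad a,\quad ac,\quad aca,\quad acb,\quad acab,\quad acba .
\]
The label $\{0,1\}$ becomes $\{0\}$, no state is marked, and the algorithm stops. Its supervisor forbids $c$ only as the first event. The strings of $L(G_\circ)$ with projection $ab$ are $cab$, which is now forbidden, and $acb$, which ends in state $1$. The observation $ab$ therefore reveals the secret.

Thus Theorems~2 and~3 of~\cite{Moulton} fail. The proof of their Theorem~2 assumes that two strings leading to the same state of $G\|H$ are retained or removed together. Here $ca$ and $aca$ both lead to $(2,\{0,1,2\})$, but only $aca$ is retained. The failure persists for every choice of state-partition automaton.

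\begin{theorem}[Splitting states does not repair \texttt{SYNTHESIZE}]
Let $\hat G$ be any finite, accessible state-partition automaton with $L(\hat G)=L(G_\circ)$. Let its secret states be those reached by strings that lead to $1$ in $G_\circ$. Then the output of \texttt{SYNTHESIZE} on $\hat G$ is not opaque.
\end{theorem}

\begin{proof}
The three states of $G_\circ$ enable different sets of events, so each state of $\hat G$ corresponds to exactly one of them. The two plants therefore have the same solutions.

Every solution $K$ is contained in $a^*$. Otherwise, take the least $i$ with $a^ic\in K$. Then $a^icb\in K$, and this string ends in a secret state. The only other string of the plant with the same projection is $a^{i-1}cab$, when $i\ge1$, and it is not in $K$. This contradicts opacity.

Since the estimates of $\hat G$ are disjoint, we may identify its states with those of its composition with its observer. Choose $i_0$ and $p\ge1$ such that $a^i$ and $a^{i+p}$ reach the same state for all $i\ge i_0$. Let $Z$ consist of the states reached by strings in $a^*$ or by strings with a prefix $a^ic$, where $i\ge i_0$. The set $Z$ is closed under uncontrollable transitions, and each of its states is accessible within $Z$.

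Suppose that no state of $Z$ has been deleted so far. Then no state of $Z$ has been struck from a label, so the non-secret states of $Z$ are unmarked. A secret state of $Z$ is reached by some $a^icb^j$, and by periodicity we may take $i>i_0$. Its label contains the non-secret state of $Z$ reached by $a^{i-1}cab^j$, so it too is unmarked. The next call to \texttt{REFINE} therefore leaves $Z$ intact.

By induction, the output language contains $a^{i_0}c$. It is prefix-closed and controllable, so it cannot be opaque.
\end{proof}

In this example a better deletion rule would succeed, since deleting state $1$ leaves the language $a^*$. The following sections show that, in general, the size of the initial automaton is an obstacle for every rule.

\section{Updating the Observer by Relabelling}\label{sec:frames}

\subsection{Technical developments}

A \emph{$k$-downset} on a set $X$ is a family of subsets of $X$, each of size at most $k$, that is closed under taking subsets. Let $\mu(n,k)$ be the number of $k$-downsets on an $n$-element set, including the empty family. Thus $\mu(n,n)$ is the $n$th Dedekind number. Put
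\[
B(n,k)=\max_{0\le j\le k}\binom nj .
\]
The following two counting lemmas are proved in the Appendix.

\begin{lemma}\label{lem:count}
For $n\ge2$ and $k\ge1$, we have $2^{B(n,k)}<\mu(n,k)\le3^{B(n,k)}$.
\end{lemma}

\begin{lemma}\label{lem:asym}
Suppose that $(\mu(n-5,k)-1)^{n-4}\le N(n,k)\le n\,\mu(n,k)^n$ for all $n\ge7$ and $k\ge1$. Then, with absolute implied constants,
\begin{equation}\label{eq:asym}
\log_2N(n,k)=
\begin{cases}
(1+o(1))\,n\binom nk & \text{if } k=o(n),\\[2pt]
\Theta\bigl(n\binom nk\bigr) & \text{if } k\le n/2,\\[2pt]
\Theta(\sqrt n\,2^n) & \text{if } k\ge n/2.
\end{cases}
\end{equation}
\end{lemma}

\subsection{A converse to the subobserver property}

By~\eqref{eq:sub}, the deletions that leave a given state in a given estimate are closed under taking subsets. We construct a plant in which these families can be prescribed independently for all but four states.

Let $Y=\{1,\dots,m\}$. The plant $G_m$ has states $Y\cup\{q_0,u,h,t\}$ and the following $3m+3$ events, where $j$ ranges over $Y$.
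\begin{center}
\begin{tabular}{cll}
\toprule
Event & Transitions & At all other states\\
\midrule
$\tau$ & $q_0\to u$ & undefined\\
$\ell$ & $u\to h$ & self-loop\\
$a_j$ & $h\to j$ and $j\to h$ & self-loop\\
$b_j$ & $h\to j$ & self-loop\\
$r$ & $h\to t$ & self-loop\\
$e_j$ & $j\to j$ and $t\to t$ & undefined\\
\bottomrule
\end{tabular}
\end{center}
Only $\tau$ is hidden, and only the events $e_j$ are uncontrollable. The state $t$ and the events $r$ and $e_j$ are not needed until Section~\ref{sec:hosts}.

Each state $j\in Y$ has two roles. It can be deleted, and its presence in the estimate stores one bit. The observation $a_ja_j$ tests whether $j$ has been deleted without disturbing that bit.

\begin{lemma}[Every tuple of downsets occurs]\label{lem:write}
Let $\mathcal F=(\mathcal F_1,\dots,\mathcal F_m)$, where $\mathcal F_i$ is a $k$-downset on $Y\setminus\{i\}$. There is an observation $w_{\mathcal F}$ over the events $\ell,a_j,b_j$ such that, for all $\Delta\subseteq Y$,
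\[
E_\Delta(w_{\mathcal F})=\{q_0,u\}\cup\{i\in Y:\Delta\in\mathcal F_i\}.
\]
\end{lemma}

\begin{proof}
Fix $\Delta\subseteq Y$. After any observation over these events, the estimate has the form $\{q_0,u\}\cup Z$ with $Z\subseteq\{h\}\cup(Y\setminus\Delta)$. Initially $Z=\emptyset$, and $Z$ changes as follows.
\begin{itemize}
\item The event $\ell$ adds $h$.
\item The string $a_ja_j$ changes nothing if $j\notin\Delta$. If $j\in\Delta$, it removes $h$ and changes nothing else.
\item If $h\in Z$, the event $b_i$ removes $h$ and adds $i$, unless $i\in\Delta$, in which case it only removes $h$. If $h\notin Z$, it changes nothing.
\end{itemize}
For $F\subseteq Y\setminus\{i\}$, define
\[
w(i,F)=\ell\,\Bigl(\prod_{j\in Y\setminus F}a_ja_j\Bigr)\,b_i .
\]
The state $h$ survives the product exactly when $\Delta\subseteq F$, and in that case $i\notin\Delta$. So, starting with $h\notin Z$, the string $w(i,F)$ adds $i$ to $Z$ if $\Delta\subseteq F$ and otherwise leaves $Z$ unchanged.

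Let $w_{\mathcal F}$ be the concatenation of the strings $w(i,F)$ over all $i\in Y$ and $F\in\mathcal F_i$. At its end, $i\in Z$ if and only if $\Delta$ is contained in a member of $\mathcal F_i$. This is equivalent to $\Delta\in\mathcal F_i$.
\end{proof}

For example, when $m=3$, both $w(1,\{2\})$ and $w(1,\{3\})$ lead to the estimate $\{q_0,u,1\}$. After state $2$ is deleted, the first estimate is unchanged and the second becomes $\{q_0,u\}$.

\subsection{The size of a frame}

\begin{theorem}[The cost of relabelling]\label{thm:frame}
For $n\ge7$ and $k\ge1$,
\[
\mu(n-5,k)^{n-4}\ \le\ \Fr(n,k)\ \le\ \mu(n-1,k)^n .
\]
The lower bound holds for a plant with $3n-9$ events. In particular, $\Fr(n,k)$ satisfies~\eqref{eq:asym}.
\end{theorem}

\begin{proof}
For the lower bound, take $G_m$ with $m=n-4$. Lemma~\ref{lem:write} applies to $\mu(m-1,k)^m$ tuples. For any two distinct tuples $\mathcal F$ and $\mathcal F'$, there is a set $\Delta$ of size at most $k$ for which $E_\Delta(w_{\mathcal F})$ and $E_\Delta(w_{\mathcal F'})$ are nonempty and different. The two observations must therefore reach different states of any $k$-frame.

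For the upper bound, let $w$ lead to the tuple $(E_\Delta(w))_{|\Delta|\le k}$. This defines a DFA, because each $E_\Delta(w\sigma)$ is determined by $E_\Delta(w)$ and $\sigma$. Labelling each tuple by its $\Delta$-entry shows that the DFA is a $k$-frame. A tuple is determined by the $n$ families
\[
\{\Delta:|\Delta|\le k,\ q\in E_\Delta(w)\},\qquad q\in Q .
\]
By~\eqref{eq:sub}, the family for $q$ is a $k$-downset on $Q\setminus\{q\}$. So there are at most $\mu(n-1,k)^n$ tuples. The last assertion follows from Lemma~\ref{lem:asym}.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:frame} is also a memory bound. Consider any deterministic estimator that reads an observation and is told only afterwards which states were unavailable during the run. Its memory states form a frame. If the unavailable states are known in advance, $n$ bits suffice. If a fixed number $k$ of them are revealed afterwards, the worst case requires $(1+o(1))n^{k+1}/k!$ bits.

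\section{Synthesizing Supervisors by Deleting States}\label{sec:hosts}

A host need not display any estimates, and the supervisor for $S$ need not avoid the states in $S$. Both bounds therefore require further arguments.

\subsection{Technical developments}

Let $A_S(w)$ be the estimate of $K_S$ after $w$. The first lemma is a form of the finite-memory result of Dubreil et al.~\cite{Dubreil}. We include a direct proof in the Appendix.

\begin{lemma}[Closed-loop estimates suffice]\label{lem:closed}
For every plant and every secret $S$:
\begin{enumerate}
\item[(a)] If $A_S(w)=A_S(w')$, then $A_S(w\sigma)=A_S(w'\sigma)$ for all $\sigma\in\Sigma_a$.
\item[(b)] A string $x\in L(G)$ is in $K_S$ if and only if $\delta(x')\in A_S(P(x'))$ for every prefix $x'$ of $x$.
\end{enumerate}
\end{lemma}

The second lemma makes the supervisor for $S$ depend on the estimates of $G-S$.

\begin{lemma}[Secrets can act as deletions]\label{lem:trap}
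Let $G$ be a plant with $Y\subseteq Q$ and $t\in Q\setminus Y$ such that:
\begin{enumerate}
\item[(i)] every uncontrollable transition is a self-loop;
\item[(ii)] $t$ has a self-loop on every visible event, and no hidden transition enters or leaves a state of $Y\cup\{t\}$;
\item[(iii)] each $j\in Y$ enables a visible uncontrollable event $e_j$, and in any estimate of $L(G)$ containing $j$, no state other than $j$ and $t$ enables $e_j$.
\end{enumerate}
Then, for $S\subseteq Y$, the language $K_S$ consists of the strings $x\in L(G)$ such that $t\in E_S(P(x'))$ for every prefix $x'$ of $x$ with $\delta(x')\in S$.
\end{lemma}

\begin{proof}
Call this language $K$, and let $W=\{w:t\in E_S(w)\}$. By~(ii), every extension of an observation in $W$ is in $W$.

The language $K$ is prefix-closed. It is controllable because an uncontrollable event does not change the state and $W$ is closed under extension. It contains $L(G-S)$, so every estimate of $K$ that meets $S$ also contains the non-secret state $t$. Hence $K$ is a solution and $K\subseteq K_S$.

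For the converse it suffices to show that $P(x)\in W$ whenever $x\in K_S$ and $\delta(x)\in S$. Suppose not, and choose a counterexample $x$ with $P(x)$ as short as possible. Let $j=\delta(x)$. Controllability gives $xe_j\in K_S$, and this string still ends in $j$. By opacity, $K_S$ contains a string $ye_jv$ that ends outside $S$, where $P(y)=P(x)$ and $v$ consists of hidden events.

By~(iii), $\delta(y)\in\{j,t\}$. By~(i) and~(ii), $v=\epsilon$ and $\delta(ye_j)=\delta(y)$, so $\delta(y)=t$. Since $P(y)\notin W$, the string $y$ is not in $L(G-S)$. It therefore has a proper prefix $y'$ that ends in $S$. The last event of $y$ is visible by~(ii), so $P(y')$ is a proper prefix of $P(x)$. Moreover $P(y')\notin W$, because $W$ is closed under extension. Thus $y'$ is a counterexample with a shorter projection, a contradiction.
\end{proof}

\subsection{The size of a host}

\begin{theorem}[The cost of synthesis by deletion]\label{thm:host}
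For $n\ge7$ and $k\ge1$,
\[
(\mu(n-5,k)-1)^{n-4}\ \le\ \Ho(n,k)\ \le\ n\,\mu(n,k)^n .
\]
The lower bound holds for a plant with $3n-9$ events. In particular, $\Ho(n,k)$ satisfies~\eqref{eq:asym}.
\end{theorem}

\begin{proof}
For the upper bound, let $M$ be the automaton in which $x\in L(G)$ leads to
\[
\bigl(\delta(x),\ (A_S(P(x)))_{|S|\le k}\bigr).
\]
By Lemma~\ref{lem:closed}(a), this is a well-defined DFA, and it generates $L(G)$. Given $S$, delete every state whose first component is not in its $S$-entry. By Lemma~\ref{lem:closed}(b), the remaining automaton generates $K_S$. So $M$ is a $k$-host.

If $S'\subseteq S$, then every solution for $S$ is a solution for $S'$, and hence $A_S(w)\subseteq A_{S'}(w)$. For each $q$, the family $\{S:|S|\le k,\ q\in A_S(w)\}$ is therefore a $k$-downset on $Q$. It follows that $M$ has at most $n\,\mu(n,k)^n$ states.

For the lower bound, take $G_m$ with $m=n-4$. This plant satisfies the hypotheses of Lemma~\ref{lem:trap}. Consider the $(\mu(m-1,k)-1)^m$ tuples $\mathcal F$ from Lemma~\ref{lem:write} whose families are all nonempty. Read as a string of the plant, $w_{\mathcal F}$ never leaves $q_0$. It therefore belongs to $K_S$ for every $S\subseteq Y$.

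Let $\mathcal F\ne\mathcal F'$ be two such tuples. By symmetry, assume that $S\in\mathcal F_i\setminus\mathcal F'_i$ for some $i$ and $S$. Then $|S|\le k$. Both families contain $\emptyset$, so $S$ contains some state $j$. Put
\[
v=a_i\,r\,\tau\,\ell\,a_j .
\]
From $q_0$, this string visits $q_0,q_0,u,h,j$, and so it meets $S$ only at its end. For $w\in\{w_{\mathcal F},w_{\mathcal F'}\}$, the event $r$ occurs exactly once in $wv$. Hence
\[
t\in E_S(P(wv))\iff h\in E_S(wa_i)\iff i\in E_S(w).
\]
Lemmas~\ref{lem:write} and~\ref{lem:trap} now give $w_{\mathcal F}v\in K_S$ and $w_{\mathcal F'}v\in L(G_m)\setminus K_S$. By~$(\ast)$, the strings $w_{\mathcal F}$ and $w_{\mathcal F'}$ reach different states of every $k$-host. The last assertion follows from Lemma~\ref{lem:asym}.
\end{proof}

\subsection{The case of a fixed alphabet}

The final complexity bounds of~\cite{Moulton} treat the number of events as a constant. Doubly exponential growth occurs under that restriction too.

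\begin{theorem}[Six events suffice]
For all $m,k\ge1$, there is a plant with $2m+4$ states and six events for which every $k$-frame and every $k$-host has at least $\mu(m,k)-1$ states. For $m\ge2$ and $k\ge m/2$, this is at least $2^{\binom m{\lfloor m/2\rfloor}}$.
\end{theorem}

\begin{proof}
The states are $q_0,u,t,h_1,\dots,h_{m+1}$ and those in $Y=\{1,\dots,m\}$. The transitions are exactly the following, where $j$ ranges over $Y$.
\begin{center}
\begin{tabular}{cll}
\toprule
Event & Moves & Self-loops\\
\midrule
$\tau$ & $q_0\to u$ & none\\
$\ell$ & $u\to h_1$ & $q_0,\ h_{m+1},\ t$\\
$a$ & $h_j\to j$ and $j\to h_j$ & $q_0,\ h_{m+1},\ t$\\
$b$ & $h_j\to h_{j+1}$ & $q_0,\ h_{m+1},\ t$\\
$r$ & $h_{m+1}\to t$ & $q_0,\ t$\\
$e$ & none & $j,\ t$\\
\bottomrule
\end{tabular}
\end{center}
Only $\tau$ is hidden, and only $e$ is uncontrollable. The set $Y\cup\{h_1,\dots,h_m\}$ is entered from outside only by the transition $u\xrightarrow{\ell}h_1$, and neither $\ell$ nor $\tau$ is defined inside it. So every estimate contains at most one state of this set. Lemma~\ref{lem:trap} therefore applies, with $e_j=e$ for all $j$.

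For $F\subseteq Y$, let $w(F)=\ell\,v_1b\,v_2b\cdots v_mb$, where $v_j=\epsilon$ if $j\in F$ and $v_j=aa$ otherwise. For $\Delta\subseteq Y$, this string leads from $u$ to $h_{m+1}$ in $G-\Delta$ exactly when $\Delta\subseteq F$. For a nonempty $k$-downset $\mathcal F$ on $Y$, let $w_{\mathcal F}$ be the concatenation of the $w(F)$ with $F\in\mathcal F$. Then
\[
h_{m+1}\in E_\Delta(w_{\mathcal F})\iff\Delta\in\mathcal F .
\]
All these estimates contain $q_0$, so a $k$-frame must separate all the $w_{\mathcal F}$.

For hosts, let $S\in\mathcal F\setminus\mathcal F'$, choose $j\in S$, and put $v=r\tau\ell b^{j-1}a$. From $q_0$, this string meets $S$ only at its end. Also $t\in E_S(P(wv))$ if and only if $h_{m+1}\in E_S(w)$, for $w\in\{w_{\mathcal F},w_{\mathcal F'}\}$. As in Theorem~\ref{thm:host}, Lemma~\ref{lem:trap} and~$(\ast)$ separate the two strings. The last assertion follows from Lemma~\ref{lem:count}.
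\end{proof}

\subsection{Plants with a two-state observer}

One might hope to avoid these bounds by accepting a more restrictive supervisor, or by considering only plants with small observers. To address both possibilities, we express systems of Horn rules as opacity requirements.

\begin{definition}[Rule system]
A \emph{rule system} has finite disjoint sets $V$ of \emph{work atoms} and $Y$ of \emph{input atoms}, a copy $V'=\{v':v\in V\}$, and finitely many rules $X\to p$. Each rule has a body $X\subseteq V\cup V'\cup Y$, a head $p\in(V\cup V'\cup\{\bot\})\setminus X$, and a \emph{guard} in $\{\epsilon,0,1\}$.

An \emph{assignment} gives a set $T(w)\subseteq V\cup Y$ of true atoms for each $w\in\{0,1\}^*$. For $d\in\{0,1\}$, the atom $v'$ is true at $wd$ if and only if $v\in T(w)$. All primed atoms are true at $\epsilon$, and $\bot$ is never true. The \emph{type} of $w$ is its last letter, or $\epsilon$ if $w$ is empty. A rule is \emph{violated} at $w$ if its guard is the type of $w$, every atom of its body is true at $w$, and its head is false at $w$. A \emph{model} for $I\subseteq Y$ is an assignment that violates no rule and has $I\subseteq T(w)$ for all $w$.
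\end{definition}

\begin{lemma}[Solutions are models]\label{lem:horn}
From a rule system with $R$ rules, one can construct in polynomial time a plant with $2|V|+|Y|+6$ states, $O(1+|V|+|Y|+R)$ events, and a two-state observer. Its states include $Y$ and a state $s$. Its events include $0$, $1$ and an event $c_p$ for each $p\in V\cup Y$, and it generates $wc_p$ for all $w\in\{0,1\}^*$.

For every $I\subseteq Y$, each nonempty solution $K$ for $I\cup\{s\}$ contains $\{0,1\}^*$. The assignments
\[
T_K(w)=\{p\in V\cup Y: wc_p\notin K\}
\]
arising from these solutions are exactly the models for $I$.
\end{lemma}

\begin{proof}
The states are the atoms in $V\cup V'\cup Y$ and six further states $o_\epsilon,o_0,o_1,s,t,z$. The initial state is $o_\epsilon$. The visible events are all uncontrollable and act as follows.
\begin{itemize}
\item Each $d\in\{0,1\}$ takes every $o_g$ to $o_d$, and every $v\in V$ to $v'$.
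\item For $y\in Y$, the event $e_y$ is a self-loop at $y$.
\item A rule $X\to p$ with guard $g$ has its own event $\rho$. It takes every state in $X\cup\{o_{g'}:g'\ne g\}$ to $t$. It takes $p$ to $s$ if $p\neq\bot$, and $o_g$ to $s$ if $p=\bot$.
\item The event $f$ takes $z$ to $s$. Every other visible event is a self-loop at $z$.
\end{itemize}
The hidden events are all controllable. There is one such event $c_q$ for each state $q$, and it takes $z$ to $q$. For $p\in V\cup Y$, the event $c_p$ also takes every $o_g$ to $p$. Finally, $c_z$ takes $o_\epsilon$ to $z$. There are no other transitions.

The initial estimate is the whole state set $Q$. Every visible event other than $f$ preserves this estimate, while $f$ leads to $\{s\}$, where no event is enabled. So the observer has two states.

Fix $I$ and let $S=I\cup\{s\}$. No string of a solution reaches $z$, because the uncontrollable continuation $f$ would give the estimate $\{s\}$. Now consider any nonempty, prefix-closed, controllable language $K\subseteq L(G)$ that avoids $z$. It consists of the strings $w\in\{0,1\}^*$, an arbitrary selection of the strings $wc_p$ with $p\in V\cup Y$, and all uncontrollable continuations of these. Hence $K\mapsto T_K$ is a bijection from such languages to assignments. It remains to show that $K$ is opaque exactly when $T_K$ is a model for $I$.

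The possible observations have the forms $w$, $w\rho$, $we_y^j$ and $we_y^j\rho$, where $w\in\{0,1\}^*$ and $j\ge1$.
\begin{itemize}
\item After $w$, the estimate consists of $o_g$, where $g$ is the type of $w$, and the atoms that are false at $w$. It is not contained in $S$.
\item After $w\rho$, the estimate is contained in $\{s,t\}$. By the previous item, it equals $\{s\}$ exactly when the rule is violated at $w$.
\item After $we_y^j$, the estimate is $\{y\}$ if $y$ is false at $w$, and is empty otherwise. It violates opacity exactly when $y\in I\setminus T_K(w)$.
\item After $we_y^j\rho$, the estimate is contained in $\{t\}$, because $y$ is never a head.
\end{itemize}
These cases prove the equivalence.
\end{proof}

\subsection{Giving up maximal permissiveness}

\begin{theorem}[Weak hosts are doubly exponential]
For all sufficiently large $n$, there is a plant with at most $n$ states, $O(n^2\log n)$ events and a two-state observer for which every weak host has at least $2^{2^{n-O(\log n)}}$ states. Every $n$-state plant has a weak host with at most $2^{2^{n+O(\log n)}}$ states.
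\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:host}, since an $n$-host is a weak host.

For the lower bound, let $m\ge2$, $Y=\{y_1,\dots,y_m\}$ and $k=\lfloor m/2\rfloor$. We design rules that read a list of $k$-subsets of $Y$ and force every supervisor to remember whether $I$ has appeared. Each subset is written as a \emph{block}: its $m$-bit characteristic vector followed by one arbitrary letter.

Let $C$ be the following DFA for checking this format. Its states are an absorbing error state and the pairs $(j,i)$ with $0\le i\le j\le m$, and it starts in $(0,0)$. For $j<m$, the letter $d$ takes $(j,i)$ to $(j+1,i+d)$. Either letter takes $(m,k)$ to $(0,0)$, and takes $(m,i)$ to the error state when $i\neq k$.

Introduce $O(\log m)$ pairs of work atoms. Give each state $\gamma$ of $C$ a distinct set $\code(\gamma)$ containing one atom from each pair. Add four more work atoms $\alpha,\beta,\yes,\no$. The rules are as follows.
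\begin{enumerate}
\item With guard $\epsilon$, include $\emptyset\to p$ for each $p\in\code(0,0)\cup\{\alpha,\no\}$.
\item For each transition $\gamma\xrightarrow{d}\eta$ of $C$, include $\code(\gamma)'\to p$ with guard $d$ for each $p\in\code(\eta)$.
\item For each $\gamma$ and $d$, include the applicable rules from the following table, with guard $d$ and with $\code(\gamma)'$ added to the body. Here $1\le j\le m$.
\begin{center}
\begin{tabular}{lll}
\toprule
$\gamma$ & $d$ & Rules\\
\midrule
$(j-1,i)$ & $1$ & $\{\alpha',y_j\}\to\alpha$\\
$(j-1,i)$ & $0$ & $\alpha'\to\alpha$,\quad $y_j\to\beta$\\
$(j-1,i)$ & $0,1$ & $\beta'\to\beta$,\quad $\yes'\to\yes$,\quad $\no'\to\no$\\
$(m,k)$ & $0,1$ & $\emptyset\to\alpha$,\quad $\yes'\to\yes$,\quad $\alpha'\to\yes$,\quad $\{\no',\beta'\}\to\no$\\
\bottomrule
\end{tabular}
\end{center}
\item With every guard, include $\code(0,0)\cup\{\yes,\no\}\to\bot$.
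\end{enumerate}

Fix $I\subseteq Y$ with $|I|=k$. The bodies in the first three groups contain only primed atoms and input atoms. Induction on $|w|$ therefore defines a least assignment $T_I$ that contains $I$ everywhere and obeys those rules. Every model for $I$ contains $T_I$. No code contains another, so the code atoms in $T_I(w)$ form exactly the code of the state that $w$ reaches in $C$.

In $T_I$, each block of a correctly formatted list starts with $\alpha$ true and $\beta$ false. After the characteristic vector of a set $J$, the atom $\alpha$ is true exactly when $J\subseteq I$, and $\beta$ is true exactly when $I\not\subseteq J$. Since $|I|=|J|$, these conditions say that $J=I$ and $J\ne I$, respectively. Consequently, whenever $w$ reaches $(0,0)$ in $C$,
\[
\yes\in T_I(w)\iff w\text{ lists }I,\qquad
\no\in T_I(w)\iff w\text{ does not list }I .
\]
So $T_I$ also obeys the fourth group and is a model. By Lemma~\ref{lem:horn}, the secret $I\cup\{s\}$ is solvable.

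At such a string $w$, every model contains the one atom of $\{\yes,\no\}$ that lies in $T_I(w)$, and the fourth group excludes the other. Hence every nonempty solution $K$ for $I\cup\{s\}$ satisfies
\[
wc_{\no}\in K\iff w\text{ lists }I .
\]
By~$(\ast)$, lists of different families of $k$-sets reach different states of any weak host. There are $2^{\binom mk}$ such families, and $\binom mk\ge2^m/(m+1)$. The plant has $m+O(\log m)$ states and $O(m^2\log m)$ events, so we may take $m=n-O(\log n)$.
\end{proof}

\subsection{Time complexity for a single secret}

Finally, we allow arbitrary algorithms and give them the secret from the start. The size of $G\|H$ still provides no polynomial bound on the output or on the running time.

\begin{theorem}[A small observer does not make synthesis easy]
The following hold for plants with a two-state observer and a single secret state, with no fixed bound on the number of events.
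\begin{enumerate}
\item[(a)] For every $m\ge1$, there is such a plant with $4m+6$ states and $O(m)$ events whose secret is solvable, but every DFA $M$ for which $L(M)\cap L(G)$ is a nonempty solution has at least $2^m$ states.
\item[(b)] Deciding solvability is EXPTIME-hard. In particular, no algorithm decides it in time polynomial in the size of $G\|H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use Lemma~\ref{lem:horn} with $Y=\emptyset$, so that the secret is $\{s\}$.

(a) Take work atoms $v_{i,b}$ for $1\le i\le m$ and $b\in\{0,1\}$. With each guard $d\in\{0,1\}$, take the rules
\[
\emptyset\to v_{1,d},\qquad v_{i,b}'\to v_{i+1,b}\ \ (i<m),\qquad \{v_{i,0},v_{i,1}\}\to\bot .
\]
Making $v_{i,b}$ true at $w$ exactly when the $i$th letter from the end of $w$ exists and equals $b$ gives a model. Every model contains this one, and by the last rule agrees with it when $|w|=m$. By Lemma~\ref{lem:horn} and~$(\ast)$, the $2^m$ strings in $\{0,1\}^m$ reach different states of $M$.

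(b) Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space~\cite{CKS}. We propagate configurations down its computation tree and acceptance back up, a device familiar from pushdown games~\cite{Wal}.

Fix such a machine and an input. We may assume that each configuration has successors numbered $0$ and $1$, and that a halting configuration is its own successor. Encode configurations as words of one polynomial length, with the control state attached to the scanned symbol. Symbol $i$ of successor $d$ is then determined by $d$ and by the symbols at those of the positions $i-1,i,i+1$ that exist. Let $\kappa(w)$ be the configuration reached by the choices $w\in\{0,1\}^*$.

Take a work atom $[i,\theta]$ for each position $i$ and symbol $\theta$, and three further atoms $\acc,\acc_0,\acc_1$. The rules are as follows.
\begin{enumerate}
\item With guard $\epsilon$, include $\emptyset\to[i,\theta]$ whenever symbol $i$ of $\kappa(\epsilon)$ is $\theta$. Also include $\acc\to\bot$.
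\item With guard $d\in\{0,1\}$, include the rules $\{[i-1,\theta_1]',[i,\theta_2]',[i+1,\theta_3]'\}\to[i,\theta]$ that describe successor $d$, omitting nonexistent positions. Also include $\acc\to\acc_d'$.
\item With every guard, include $[i,\theta]\to\acc$ if $\theta$ carries the accepting state. Include $\{[i,\theta],\acc_d\}\to\acc$ for $d=0,1$ if it carries an existential state, and $\{[i,\theta],\acc_0,\acc_1\}\to\acc$ if it carries a universal state.
\end{enumerate}

In every model, the atoms describing $\kappa(w)$ are true at $w$, by induction on $|w|$. If the machine accepts from $\kappa(w)$, then $\acc$ is true at $w$, by induction on the height of an accepting computation tree. So if the machine accepts its input, the rule $\acc\to\bot$ excludes every model.

If the machine does not accept, make exactly the following atoms true at $w$: those describing $\kappa(w)$; the atom $\acc$ if the machine accepts from $\kappa(w)$; and the atom $\acc_d$ if it accepts from $\kappa(wd)$. This assignment obeys every rule. The secret is therefore solvable exactly when the machine does not accept. The construction takes polynomial time and EXPTIME is closed under complement, which proves hardness.

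For these plants, $G\|H$ has $|Q|+1$ states. An algorithm polynomial in its size would give $\mathrm P=\mathrm{EXPTIME}$, contradicting the time hierarchy theorem.
\end{proof}

\subsection{Discussion}

For one given secret, Lemma~\ref{lem:closed} yields a maximally permissive supervisor with at most $n2^{n-1}$ states. Theorem~\ref{thm:host} shows that these small supervisors cannot in general be placed inside one small deterministic automaton. A method that stays singly exponential for arbitrary secrets must therefore let the secret determine where transitions lead, as the method of~\cite{Dubreil} does.

\section{Conclusion}

The subobserver property says that estimates shrink as states are deleted. Apart from four auxiliary states, we have shown that every pattern of shrinking can occur. This determines, up to a constant factor in the exponent, the worst-case size of a deterministic automaton from which observers can be obtained by relabelling, or maximally permissive supervisors by deletion. For $k=o(n)$ deleted or secret states, it also determines the leading constant.

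Two quantitative questions remain. We do not know the leading constant when $k$ is proportional to $n$. For a fixed alphabet of at least six events and unrestricted $k$, our bounds leave a gap between $2^{2^{n/2-O(\log n)}}$ and $2^{2^{n+O(\log n)}}$.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $j=\min(k,\lfloor n/2\rfloor)\ge1$, so that $B(n,k)=\binom nj$. Any family of $j$-sets, together with all sets of size less than $j$, is a nonempty $k$-downset. These families and the empty family give the strict lower bound.

For the upper bound we restrict Hansel's argument to sets of size at most $k$. Hansel~\cite{Hansel} partitions the subsets of an $n$-set into chains with two properties. First, each chain has exactly one member of each size from $i$ to $n-i$, for some $i$, and no others. Second, if $X\subset X'\subset X''$ are consecutive members of a chain, then the other set strictly between $X$ and $X''$ lies in a shorter chain.

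Exactly $B(n,k)$ chains contain a set of size at most $k$. We specify a $k$-downset $\mathcal F$ on these chains in order of increasing length. Let $X_1\subset\dots\subset X_l$ be the members of size at most $k$ in the current chain. For $1<i<l$, let $X_i^*$ be the set other than $X_i$ strictly between $X_{i-1}$ and $X_{i+1}$. Its membership in $\mathcal F$ has already been specified.

Let $i$ be the largest index with $X_i^*\in\mathcal F$, or let $i=1$ if there is none. The members of the chain that lie in $\mathcal F$ form an initial segment, of length $p$ say. Downward closure gives $p\ge i-1$. If $p\ge i+2$, then $X_{i+1}^*\in\mathcal F$, contrary to the choice of $i$. So there are at most three choices for each chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
By Lemma~\ref{lem:count},
\[
(n-4)B(n-5,k)\ \le\ \log_2N(n,k)\ \le\ \log_2n+nB(n,k)\log_23 .
\]
Pascal's rule gives $B(n,k)\le2B(n-1,k)$, and so $B(n-5,k)\ge B(n,k)/32$. Hence $\log_2N(n,k)=\Theta(nB(n,k))$. This proves the last two cases, since $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$.

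If $k=o(n)$, then $B(n-5,k)=\binom{n-5}k=(1-o(1))\binom nk$. Counting all families of sets of size at most $k$ gives $\log_2\mu(n,k)\le\sum_{j\le k}\binom nj=(1+o(1))\binom nk$. These two estimates prove the first case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Write $K=K_S$ and $A=A_S$. We first prove an exchange property.

\emph{Claim.} Let $x\in L(G)$ have all its proper prefixes in $K$. Let $y\in K$ satisfy $\delta(y)=\delta(x)$ and $A(P(y))=A(P(x))$. Then $yv\in K$ implies $xv\in K$.

Put $X=\{x\}\cup\{x_1\in K:P(x_1)=P(x)\}$. Form $K'$ by adding to $K$ every string $x_1v$ such that $x_1\in X$ and there is a string $y_1$ with
\[
P(y_1)=P(y),\qquad \delta(y_1)=\delta(x_1),\qquad y_1v\in K .
\]
Then $K'\subseteq L(G)$. It is prefix-closed because $K$ is prefix-closed and contains the proper prefixes of all members of $X$. It is controllable because $K$ is controllable and $x_1v$ and $y_1v$ reach the same state.

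To check opacity, suppose that an added string $x_1v$ ends in $S$. Then so does $y_1v\in K$. Some string of $K$ with projection $P(y)P(v)$ therefore ends outside $S$. Factor it as $y_2v_2$, with $P(y_2)=P(y)$ and $P(v_2)=P(v)$. Since $\delta(y_2)\in A(P(y))=A(P(x))$, there is $x_2\in K$ with $P(x_2)=P(x)$ and $\delta(x_2)=\delta(y_2)$. The string $x_2v_2$ is in $K'$, ends outside $S$, and has the same projection as $x_1v$. So $K'$ is a solution. Maximality gives $K'=K$, which proves the claim.

(a) Let $q\in A(w'\sigma)$. Then $q=\delta(yv)$ for some $yv\in K$ with $P(y)=w'$ and $P(v)=\sigma$. Since $\delta(y)\in A(w')=A(w)$, there is $x\in K$ with $P(x)=w$ and $\delta(x)=\delta(y)$. The claim gives $xv\in K$, and so $q\in A(w\sigma)$. The reverse inclusion is symmetric.

(b) The condition is necessary because $K$ is prefix-closed. For sufficiency, use induction on $|x|$, so that all proper prefixes of $x$ are in $K$. Since $\delta(x)\in A(P(x))$, some $y\in K$ has the same projection and the same final state as $x$. The claim with $v=\epsilon$ gives $x\in K$.
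\end{proof}

\end{document}
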